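# Distributed closeness testing: tight bounds for every amount of shared randomness

Claude

*Autonomous unpublished manuscript*

**Abstract.** A center holds $m$ samples from an unknown distribution $q$ on $k$ elements. Each of $n$ users holds one sample from an unknown distribution $p$ and sends $\ell$ bits to the center, and everyone shares $s$ random bits. We determine, up to absolute constants and jointly in $k,\varepsilon,m,\ell,s$, how many users are needed to tell $p=q$ from $\mathrm{TV}(p,q)\ge\varepsilon$. Canonne and Singh (2026) gave a protocol for this problem and conjectured that it is optimal. We prove their conjecture when shared randomness is unlimited, even against sequentially interactive protocols. We disprove it when shared randomness is scarce: a new protocol saves a factor of up to $k^{1/4}$ with one-bit messages and constant $\varepsilon$, and is optimal for every seed length.

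**Keywords:** distribution testing, closeness testing, communication constraints, shared randomness, lower bounds

## 1. Introduction

A laboratory keeps an archive of $m$ measurements, each taking one of $k$ values. It wants to know whether a network of sensors in the field still sees the distribution that produced the archive. Each sensor takes one reading and can transmit only a few bits. The archive cannot be enlarged, and it may be far too small to learn the distribution from. The laboratory can only choose how many sensors to poll.

Canonne and Singh (2026) formalized this problem, gave a protocol for it, and left its optimality open. We answer the following question.

> How many users are necessary and sufficient, given the domain size, the distance to be detected, the size of the archive, the message length, and the length of the shared random seed?

**The formal setting.** Fix integers $k\ge2$, $1\le\ell\le\log_2k$, $m\ge1$ and $s\ge0$, and let $\varepsilon\in(0,1]$. Let $p,q$ be unknown distributions on $[k]$. A protocol with $n$ users runs as follows.

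1. A uniform seed in $\{0,1\}^s$ is given to all parties. Private randomness is free.
2. The center receives $m$ samples from $q$, and each user receives one sample from $p$. The samples and the seed are independent.
3. Each user sends an $\ell$-bit message, computed from its index, its sample and the seed.
4. The center accepts or rejects.

The protocol is *valid* if it accepts with probability at least $9/10$ whenever $p=q$, and rejects with probability at least $9/10$ whenever $\mathrm{TV}(p,q)\ge\varepsilon$. Let $n^*=n^*(k,\varepsilon,m,\ell,s)$ be the least $n$ for which a valid protocol exists. We write $s=\infty$ when the seed length is unrestricted. In a *sequentially interactive* protocol, each user also sees the messages of the earlier users. In neither model do the users receive information about the center's samples.

### 1.1. Our results

Throughout, we write
$$L=2^\ell,\qquad K=\frac{k}{\varepsilon^2},\qquad R=\frac{K^2}{m^2},\qquad k_*=\frac{k}{2^s}\vee L\vee R .$$

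Three facts are known from simpler problems. Testing requires $m\gtrsim\sqrt k/\varepsilon^2$ (Paninski, 2008). Without compression, it requires $n\gtrsim K/\sqrt m\vee R$ (Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). When $q$ is known, the optimal number of users is $\Theta(K/\sqrt L\vee K\sqrt{k/2^s}/L)$ (Acharya et al., 2020c).

The best previous upper bound for the full problem is Theorem 9 of Canonne and Singh (2026). With its free parameter optimized, it reads
$$n^*\lesssim\frac{k_*}{L}\left(\frac{K}{\sqrt{k_*}}\vee\frac{K}{\sqrt m}\vee R\right).\tag{1}$$
We compare with this general form. (The table in their Theorem 7 lists $K/\sqrt L$ when $K^{2/3}\le m<L$. In that range their Theorem 9 gives the correct value $K/\sqrt m$.)

Our main result determines $n^*$.

**Theorem 1.** *There are absolute constants $C_0\ge1$ and $\varepsilon_0>0$ such that, for all $k,\ell,s$, all $\varepsilon\le\varepsilon_0$ and all $m\ge C_0\sqrt k/\varepsilon^2$,*
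$$n^*\asymp\frac{k}{2^{\ell/2}\varepsilon^2}\ \vee\ \frac{k^{3/2}}{2^{\ell+s/2}\varepsilon^2}\ \vee\ \frac{k}{\sqrt m\,\varepsilon^2}\ \vee\ \frac{k^2}{m^2\varepsilon^4}\ \vee\ \frac{k^2}{2^\ell m\varepsilon^4}\ \vee\ \frac{k^4}{2^\ell m^4\varepsilon^8}.$$
*Equivalently,*
$$n^*\asymp\Phi_s:=\frac{K\sqrt{k_*}}{L}\vee\frac{K}{\sqrt m}\vee R\vee\frac{R^2}{L}.\tag{2}$$
*The upper bound holds for every $\varepsilon\in(0,1]$.*

Both directions are new. The upper bound removes the factor $k_*/L$ from the last two terms of (1), at the price of the term $R^2/L$, which never exceeds (1). The lower bound shows that the last two of the six terms are necessary. These are the terms in which compression and the finiteness of $m$ interact.

**Corollary 2 (Unlimited seed).** *Under the assumptions of Theorem 1, the bound (1) is tight for $s=\infty$. It remains tight for sequentially interactive protocols.*

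**Corollary 3 (No seed).** *Under the same assumptions, for $\ell=1$ and $s=0$,*
$$n^*\asymp\frac{k^{3/2}}{\varepsilon^2}\vee\frac{k^4}{m^4\varepsilon^8}.$$
*Moreover, for every $\ell$, if $m\le k^{5/8}/\varepsilon^{3/2}$, then shared randomness and sequential interaction save at most a constant factor.*

For $\ell=1$, $s=0$ and constant $\varepsilon$, the comparison is as follows.

| | $k^{1/2}\lesssim m\le k^{5/8}$ | $k^{5/8}\le m\le k^{2/3}$ | $k^{2/3}\le m\le k$ |
|---|---|---|---|
| Previous bound (1) | $k^3/m^2$ | $k^3/m^2$ | $k^2/\sqrt m$ |
| Optimal (this paper) | $k^4/m^4$ | $k^{3/2}$ | $k^{3/2}$ |

In this setting an archive of size $k^{5/8}$ is as good as full knowledge of $q$, and no archive of smaller order is. The bound (1) reaches the same rate only at $m\asymp k$.

**Possible extensions and future directions.** We do not determine the dependence on a vanishing error probability. We also do not treat users with several samples, or a center that may broadcast information about its archive.

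### 1.2. Overview of our techniques

**The protocol.** The protocol behind (1) simulates whole samples at the center, spending about $k_*/L$ users on each. We work with the messages directly.

1. Each user reports the cell of its sample in a partition of the domain, together with one Hadamard sign. This gives an unbiased estimate of $p$ whose covariance has a diagonal upper bound.
2. From part of the data, the center builds weights that discount the noisy coordinates. A coordinate can be noisy because it is heavy, or because it shares cells with heavy elements. Using several partitions with small cell intersections lets the center estimate the second effect, even when there are fewer users than cells.
3. The center runs a weighted $\ell_2$ test on the remaining data.

These steps are deterministic. A seed, when there is one, is used beforehand to shrink the domain.

**The lower bounds.** We bound the mutual information between the messages and the center's sample when each coordinate of $p$ takes one of two nearby values. This gives the term $K^2/(mL)$ at once.

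For the term $R^2/L$, we perturb only the light elements of $q$. The main effect is a few extra collisions in the center's sample, which would go unnoticed if they occurred at heavy elements. We move this excess from the light elements to the heavy ones along a chain of dyadic weight levels. Each link of the chain is a two-valued problem of the kind above. The masses of the levels decay geometrically from both ends of the chain, so no logarithm is lost.

### 1.3. Related work

Closeness testing goes back to Batu et al. (2000). Its centralized complexity was found by Chan et al. (2014) for equal sample sizes, and by Bhattacharya and Valiant (2015) and Diakonikolas and Kane (2016) for unequal ones. Our weights are a form of the flattening technique of the last paper. Hiding a perturbation of light elements behind heavy ones is the standard idea in centralized lower bounds (Valiant, 2011; Chan et al., 2014).

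Identity testing from $\ell$-bit messages was studied by Acharya et al. (2020a,b). Acharya et al. (2020c) settled it for every seed length using domain compression, which we apply in the same way as Canonne and Singh (2026). With a single partition, our encoding is the recursive Hadamard response of Chen et al. (2020) without privacy noise. That scheme builds on Acharya et al. (2019) and Acharya and Sun (2019).

Our information lemma combines a coordinatewise bound in the style of Acharya et al. (2022) with a strong data processing step. Conditioning on a common part, so that one hypothesis becomes independence, is inspired by the work of Hadar et al. (2019) on estimating correlations.

Andoni et al. (2019) showed that two parties with $m$ samples each need $\tilde\Theta(k^2/m^2)$ bits to test closeness at constant distance. This is our parameter $R$, in a different model. Diakonikolas et al. (2019) also measure total communication. Canonne and Sun (2024) study closeness testing under unequal privacy constraints, and Canonne and Nimitt (2026) study Gaussian mean testing with limited shared randomness.

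## 2. Preliminaries

The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants, and $\vee,\wedge$ denote maximum and minimum. We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. The Poisson law with mean $\mu$ is $\mathrm{Poi}_\mu$, and $\delta_a$ is the point mass at $a$. Inequalities between measures are pointwise, and $0/0=0$.

Information is measured in nats. We use $2\,\mathrm{TV}^2\le\mathrm{KL}\le\chi^2$, and the standard inequalities
$$\sum_y\frac{(P(y)-Q(y))^2}{2(P(y)+Q(y))}\le\sum_y\Big(\sqrt{P(y)}-\sqrt{Q(y)}\Big)^2\le\mathrm{KL}(P\|Q)\wedge\mathrm{KL}(Q\|P).\tag{3}$$

### 2.1. Known tools

**Lemma 4** (Acharya et al., 2020c; Acharya et al., 2022, Corollary 8). *Let $\varepsilon$ be at most a small absolute constant. Testing uniformity on $[k]$ at distance $\varepsilon$, with $\ell$-bit messages and $s$ shared bits, requires $\Omega(K/\sqrt L\vee K\sqrt{k/2^s}/L)$ users. Sequentially interactive protocols with $s=\infty$ require $\Omega(K/\sqrt L)$ users.*

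The constant error probability in these statements is immaterial. It can be lowered without lengthening the seed: run the protocol with fresh users on every neighbor of the seed in a constant-degree expander, and take the majority.

The next two lemmas are also known. Appendix A proves them in the exact forms we use.

**Lemma 5** (cf. Bhattacharya and Valiant, 2015; Diakonikolas and Kane, 2016). *For $\varepsilon\le1/480$, a valid closeness tester with $n$ uncompressed samples from $p$ and $m$ from $q$ satisfies $n^2m\wedge nm^2\gtrsim K^2$.*

**Lemma 6** (Domain compression; cf. Acharya et al., 2020c). *There is an absolute constant $C_1$ with the following property. Let $1\le b\le k$ be an integer, let $2^s\ge C_1b$, and put $k'=2^{30}\lceil k/b\rceil$. There are maps $\Psi_U:[k]\to[k']$, indexed by $U\in\{0,1\}^s$, such that for every $p,q$, at least $98\%$ of the seeds satisfy*
$$\mathrm{TV}(\Psi_Up,\Psi_Uq)\ge\frac{\mathrm{TV}(p,q)}{4\sqrt b}.$$

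## 3. The main algorithm

Most of the work is in the case $s=0$.

**Proposition 7.** *There is an absolute constant $C$ such that, if $2\le L\le k$ and*
$$m\ge C\frac{K}{\sqrt k},\qquad n\ge C\left(\frac{K\sqrt k}{L}\vee\frac{K}{\sqrt m}\vee R\vee\frac{R^2}{L}\right),\tag{4}$$
*then a deterministic protocol tests closeness with both error probabilities at most $1/20$.*

**(i) The encoding.** By padding the domain and adjusting $C$, we may assume that $k$ is a power of $4$. Define the powers of two
$$G=L/2,\qquad B=k/G,\qquad F=1\vee(\sqrt k/B).$$
Write each element as $x=(u_x,v_x)\in\{0,\dots,B-1\}\times\mathbb Z_G$. For $a\in\{0,\dots,F-1\}$, let
$$g_a(x)=v_x+au_x\bmod G.$$
Each $g_a$ partitions the domain into $G$ cells of size $B$. Every cell contains exactly one element with each first coordinate.

Two distinct elements $x,x'$ share a cell for at most one $a$. Indeed, sharing a cell for $a\ne a'$ would make $(a-a')(u_x-u_{x'})$ a nonzero multiple of $G$. But this number has absolute value less than $FB$, and $F>1$ implies $FB=\sqrt k<G$.

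Split the users into four batches of size $\bar n$, the largest multiple of $FB$ not exceeding $n/4$. By (4), $n\ge CB\sqrt k/2$. Since $FB\le B\sqrt k$, for large $C$ we have
$$\bar n\ge n/8,\qquad \bar n\ge B\sqrt k,\qquad\text{and hence}\quad \bar nF\ge k.\tag{5}$$
Within each batch, assign each *type* $(a,j)\in\{0,\dots,F-1\}\times\{0,\dots,B-1\}$ to the same number of users. Let $H$ be the $B\times B$ Sylvester–Hadamard matrix.

> **Algorithm 1 (user of type $(a,j)$ with sample $X$).** Send $g_a(X)$ and the sign $H_{j,u_X}$. This takes $\ell$ bits.

From such a message the center forms the vector $\xi\in\{-1,0,1\}^k$ with
$$\xi_x=H_{j,u_X}H_{j,u_x}\,\mathbf 1\{g_a(x)=g_a(X)\}.$$
For a batch, let $\hat p$ be the average of the vectors $\xi$, and let $\hat r$ be the average of their entrywise absolute values.

Let $A$ be the symmetric $k\times k$ matrix with $A_{xx'}=1/F$ if $x\ne x'$ share a cell, and $A_{xx'}=0$ otherwise. Each column of $A$ has sum $B-1$ and squared norm $(B-1)/F$. Put $r=p+Ap$, so that $\|r\|_1=B$.

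**Lemma 8.** *For each batch:*

1. *$\mathbb E\hat p=p$ and $\operatorname{Cov}(\hat p)\preceq\operatorname{diag}(r)/\bar n$;*
2. *$\mathbb E\hat r_x=r_x$ and $\operatorname{Var}(\hat r_x)\le r_x/\bar n$ for every $x$;*
3. *$\mathbb E\|A(\hat p-p)\|^2\le k/G^2$.*

*Proof.* Fix $a$ and $X$, and average over $j$. The columns of $H$ are orthogonal, and an element is determined by its cell and its first coordinate. Hence the average of $\xi_x$ is $\mathbf 1\{x=X\}$, and the average of $\xi_x\xi_{x'}$ is $\mathbf 1\{x=x'\}\mathbf 1\{g_a(x)=g_a(X)\}$. Also,
$$\frac1F\sum_a\Pr[g_a(X)=g_a(x)]=r_x.$$
The users are independent and $\operatorname{Cov}(\xi)\preceq\mathbb E\xi\xi^\top$, which gives part 1. Part 2 holds because $\hat r_x$ is an average of independent indicators. Finally, part 1 and (5) give
$$\mathbb E\|A(\hat p-p)\|^2\le\frac1{\bar n}\sum_xr_x\frac{B-1}{F}\le\frac{B^2}{k}=\frac{k}{G^2}.\qquad\blacksquare$$

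**(ii) The weights.** Let $\bar m=\lfloor m/3\rfloor$, $h=k\wedge\sqrt{\bar nG}$ and $\tau=1/(350K)$.

> **Algorithm 2 (center).**
>
> 1. Compute $\hat r$ from the first batch. Compute estimates $\hat p,\hat p^{(1)},\hat p^{(2)}$ from the other three batches, one from each.
> 2. Compute empirical distributions $\hat q,\hat q^{(1)},\hat q^{(2)}$ from three disjoint sets of $\bar m$ samples of $q$.
> 3. Define weights $w_x\in(0,1]$ by
> $$1/w_x=1+k\hat q_x+h|\hat p_x|+G|(A\hat p)_x|+G\hat r_x.$$
> 4. Reject if and only if
> $$Z:=\sum_xw_x\big(\hat p^{(1)}_x-\hat q^{(1)}_x\big)\big(\hat p^{(2)}_x-\hat q^{(2)}_x\big)>\tau/2.$$

With one fast Hadamard transform per cell, the center uses $O(n+m+k^{3/2}\log k)$ arithmetic operations.

**Lemma 9.** *For all $p$ and $q$:*

- *(a) $\mathbb E\sum_x1/w_x\le7k$;*
- *(b) $\mathbb E\|w\circ Ap\|^2\le4k/G^2$;*
- *(c) $\mathbb E\|w\circ q\|^2\le2/k+2/\bar m$;*
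- *(d) $\mathbb E\|w\circ p\|^2\lesssim1/k+1/\bar n+1/\sqrt{\bar nG}$.*

*Proof.* (a) By Lemma 8 and Cauchy–Schwarz,
$$\mathbb E\|\hat p\|_1\le1+\sqrt{kB/\bar n}=1+\frac{k}{\sqrt{\bar nG}},\qquad \mathbb E\|A\hat p\|_1\le B+\frac kG=2B.$$
Also $\|\hat r\|_1=B$. The five terms of $1/w_x$ therefore contribute at most $k,k,2k,2k,k$.

(b) Since $w_x|(A\hat p)_x|\le1/G$ and $w_x\le1$, we have $w_x(Ap)_x\le1/G+|(A(\hat p-p))_x|$. Square, sum, and apply part 3 of Lemma 8.

(c) In the same way, $w_xq_x\le1/k+|\hat q_x-q_x|$, and $\mathbb E\|\hat q-q\|^2\le1/\bar m$.

(d) Fix $x$ with $p_x>0$, and let $E$ be the event $|\hat p_x|<p_x/2$. Outside $E$, we have $w_x^2p_x^2\le w_xp_x^2\le2p_x/h$. On $E$, we use $w_x^2\le(1+G\hat r_x)^{-1/2}$. Markov's inequality gives
$$\Pr[E]\le\frac{2\,\mathbb E|\hat p_x-p_x|}{p_x}\le\frac{2}{p_x}\sqrt{\frac{r_x}{\bar n}},$$
and Chebyshev's inequality gives
$$\mathbb E\frac{r_x}{1+G\hat r_x}\le\frac2G+r_x\Pr[\hat r_x<r_x/2]\le\frac2G+\frac4{\bar n}.$$
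The event $E$ is independent of $\hat r$, because they come from different batches. By Jensen's inequality,
$$\mathbb E[w_x^2p_x^2]\le\frac{2p_x}{h}+\frac{2p_x}{\sqrt{\bar n}}\,\mathbb E\sqrt{\frac{r_x}{1+G\hat r_x}}\le p_x\left(\frac2h+\frac{2}{\sqrt{\bar n}}\sqrt{\frac2G+\frac4{\bar n}}\right).$$
Summing over $x$ proves (d). $\blacksquare$

**Sample complexity.**

*Proof of Proposition 7.* With probability at least $0.98$, each of the four quantities in Lemma 9 is at most $200$ times the stated bound on its mean. Condition on such a $w$. The data used in step 4 are independent of $w$.

Put $d=p-q$ and $D=\sum_xw_xd_x^2$, so that $\mathbb EZ=D$. If $p=q$, then $D=0$. If $\mathrm{TV}(p,q)\ge\varepsilon$, then Cauchy–Schwarz gives
$$D\ge\frac{\|d\|_1^2}{\sum_x1/w_x}\ge\frac{4\varepsilon^2}{1400k}=\tau.$$

Let $\Sigma$ be the covariance matrix of $\hat p^{(1)}-\hat q^{(1)}$. Then $\Sigma\preceq\operatorname{diag}(\phi)$, where $\phi=r/\bar n+q/\bar m$. Put
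$$\Lambda=\operatorname{diag}(w),\qquad\Gamma=\Lambda^{1/2}\Sigma\Lambda^{1/2},\qquad V=\|w\circ\phi\|.$$
Since $0\preceq\Gamma\preceq\operatorname{diag}(w\circ\phi)$, we have $\|\Gamma\|_{\rm op}\le\|\Gamma\|_{\rm F}\le V$. The two factors in $Z$ are independent and identically distributed, so
$$\operatorname{Var}Z=2d^\top\Lambda\Sigma\Lambda d+\|\Gamma\|_{\rm F}^2\le2VD+V^2.\tag{6}$$

The norms $\|w\circ p\|$ and $\|w\circ q\|$ differ by at most $\|w\circ d\|\le\sqrt D$. We apply the triangle inequality to $V$ and then *exchange* these two norms:
$$V\le\frac{\|w\circ Ap\|}{\bar n}+\frac{\|w\circ q\|}{\bar n}+\frac{\|w\circ p\|}{\bar m}+\Big(\frac1{\bar n}+\frac1{\bar m}\Big)\sqrt D.$$
By our choice of $w$,
$$V\lesssim\frac{\sqrt k}{nL}+\frac1{n\sqrt k}+\frac1{n\sqrt m}+\frac1{m\sqrt k}+\frac1{m\sqrt n}+\frac1{m(nL)^{1/4}}+\Big(\frac1n+\frac1m\Big)\sqrt D,$$
with an implied constant that does not depend on $C$.

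Since $L\le k\le K$, condition (4) gives $m\wedge n\ge CK/\sqrt k\ge C\sqrt K$. It also makes each of the first six terms at most $C^{-1/4}/K$. The fifth uses $n\ge CR$, and the sixth uses $nL\ge CR^2$. Therefore $V\lesssim C^{-1/4}(D\vee\tau)$.

Choose $C$ so that $V\le(D\vee\tau)/400$. By (6) and Chebyshev's inequality,
$$\Pr\big[|Z-D|\ge(D\vee\tau)/2\big]\le0.03.$$
Outside this event the decision is correct. The total error is at most $0.05$. $\blacksquare$

**Final sample complexity.**

*Proof of the upper bound in Theorem 1.* We may assume $s$ is finite, since $k_*$ does not depend on $s$ once $2^s\ge k$. Take $C_0\ge C$. Let $C_2\ge C_1\vee1$ be a large constant, and put $b=\lfloor k/(C_2k_*)\rfloor$.

If $b=0$, then $k<C_2k_*$, and Proposition 7 already gives $n^*\lesssim\Phi_s$.

If $b\ge1$, then $2^s\ge k/k_*\ge C_1b$. All parties apply the map $\Psi_U$ of Lemma 6 to their samples. Equal distributions remain equal. Distributions at distance at least $\varepsilon$ remain at distance at least $\varepsilon'=\varepsilon/(4\sqrt b)$ with probability at least $0.98$. The new parameters satisfy
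$$C_2k_*\le k'\lesssim C_2k_*,\qquad K':=k'/\varepsilon'^2\le2^{35}K.$$
In particular $L\le k'$. For large $C_2$, we also have
$$\frac{K'}{\sqrt{k'}}\le\frac{2^{35}K}{\sqrt{C_2R}}=\frac{2^{35}m}{\sqrt{C_2}}\le\frac mC.$$
So Proposition 7 applies to $(k',\varepsilon')$, with $O(\Phi_s)$ users. The total error is at most $0.07$. $\blacksquare$

## 4. The lower bounds

Fix a valid protocol, which may be sequentially interactive. Its *transcript* $Y$ consists of the seed and all messages. Assume $m\ge\sqrt k/\varepsilon^2$, so that $R\le k$. Take $\varepsilon_0\le1/480$ small enough for Lemma 4, let $\varepsilon\le\varepsilon_0$, and put
$$\alpha=120\varepsilon\le\frac14,\qquad\lambda=\frac{4m}{k},\qquad\text{so that}\quad\alpha^4\lambda^2\asymp\frac1R.\tag{7}$$

Lemma 4 applies to closeness testing, since the center can generate uniform samples itself. If $k$ is bounded by a constant, every term in Theorem 1 is $O(1/\varepsilon^2)$, and Lemma 4 suffices. We therefore assume that $k$, and hence $m$, exceeds a large constant.

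### 4.1. Two lemmas

For $\theta\in[1/2,\infty)^k$, let $p_\theta=\theta/\|\theta\|_1$. Given a pair $(\theta,\theta')$ of such vectors, let $Y$ be the transcript when the users sample from $p_\theta$. Independently, let $N=(N_1,\dots,N_k)$ have independent entries $N_i\sim\mathrm{Poi}_{\lambda\theta_i'}$.

Call a prior on pairs *null* if $\theta=\theta'$ always. Call it *far* if, with probability at least $0.95$,
$$\sum_i(\theta_i-\theta_i')_+\ \wedge\ \sum_i(\theta'_i-\theta_i)_+\ \ge\ \varepsilon\|\theta\|_1.\tag{8}$$

**Lemma 10.** *The laws of $(Y,N)$ under a null prior and under a far prior are at total variation distance at least $1/2$.*

*Proof.* If $\|\theta'\|_1\ge\|\theta\|_1$, then $p_\theta-p_{\theta'}\ge(\theta-\theta')/\|\theta\|_1$ entrywise. Otherwise, $p_{\theta'}-p_\theta\ge(\theta'-\theta)/\|\theta\|_1$. So (8) implies $\mathrm{TV}(p_\theta,p_{\theta'})\ge\varepsilon$.

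The vector $N$ is the histogram of a Poisson number of samples from $p_{\theta'}$, with mean at least $2m$. There are fewer than $m$ samples with probability at most $2/m\le0.05$, and in that case we reject. Otherwise, we order the samples at random and give the first $m$ to the center. This test accepts with probability at least $0.85$ under the null prior, and at most $0.15$ under the far prior. $\blacksquare$

Both new lower bounds use the message length only through the next lemma.

**Lemma 11.** *For $i\in[k]$, let $1/2\le a_i\le b_i\le2a_i$, and let $\nu_i\pm\gamma_i$ be two probability distributions on the nonnegative integers. Let $\sigma\in\{\pm1\}^k$ be uniform. Set $\theta_i=a_i$ if $\sigma_i=-1$, and $\theta_i=b_i$ otherwise. Given $\sigma$, draw independently a transcript $Y$ under $p_\theta$ and variables $N_i\sim\nu_i+\sigma_i\gamma_i$. Then*
$$I(Y;N)\le\frac{32\,nL}{k}\,\kappa,\qquad\text{where}\quad\kappa=\max_i\eta_i\frac{(b_i-a_i)^2}{a_i},\quad\eta_i=\sum_t\frac{\gamma_i(t)^2}{\nu_i(t)}.$$

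*Proof.* The $N_i$ are independent. Given $\sigma_{-i}$, the vector $N_{<i}$ is independent of $(Y,N_i)$. Also, $\sigma_{-i}$ is independent of $N_i$. Hence
$$I(Y;N)=\sum_iI(Y,N_{<i};N_i)\le\sum_iI(Y,\sigma_{-i};N_i)=\sum_iI(Y;N_i\mid\sigma_{-i}).$$

Let $T_\sigma$ be the law of $Y$ given $\sigma$. Fix $\sigma_{-i}$, and write the two possible laws as $\bar T\pm S$. The joint law of $(Y,N_i)$ is then $\bar T\otimes\nu_i+S\otimes\gamma_i$. Its $\chi^2$-divergence from the product of its marginals equals $\eta_i\sum_yS(y)^2/\bar T(y)$. By (3),
$$I(Y;N)\le\mathbb E_\sigma\sum_i\eta_i\,\mathrm{KL}(T_\sigma\|T_{\sigma^{\oplus i}}),\tag{9}$$
where $\sigma^{\oplus i}$ is $\sigma$ with its $i$th sign flipped.

Now fix $\sigma$ and write $p=p_\theta$. Flipping $\sigma_i$ changes $\theta_i$ by some $d_i\in[-\theta_i/2,\theta_i]$. The users' distribution becomes
$$p^{(i)}=p+t_i(\delta_i-p),\qquad t_i=\frac{d_i}{\|\theta\|_1+d_i}.$$
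Each weight at most halves and the total at most doubles, so $p^{(i)}\ge p/4$. Since $\|\theta\|_1+d_i\ge\|\theta\|_1/2$ and $\|\theta\|_1\ge k/2$,
$$\eta_it_i^2\le\frac{4\kappa\theta_i}{\|\theta\|_1^2}\le\frac{8\kappa}{k}\,p_i.$$

Let $W$ be any channel with at most $L$ outputs. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}(Wp\|Wp^{(i)})\le4t_i^2\sum_y\frac{(W(y|i)-Wp(y))^2}{Wp(y)}\le4t_i^2\sum_y\frac{W(y|i)}{Wp(y)}.$$
Therefore
$$\sum_i\eta_i\,\mathrm{KL}(Wp\|Wp^{(i)})\le\frac{32\kappa}{k}\sum_y\frac{\sum_ip_iW(y|i)}{Wp(y)}\le\frac{32\kappa L}{k}.\tag{10}$$

By the chain rule, $\mathrm{KL}(T_\sigma\|T_{\sigma^{\oplus i}})$ is the sum over users of $\mathbb E\,\mathrm{KL}(Wp\|Wp^{(i)})$. Here $W$ is that user's channel given the seed and the earlier messages. The expectation is under $T_\sigma$, which does not depend on $i$. So we may sum over $i$ inside the expectation and apply (10). Together with (9), this proves the lemma. $\blacksquare$

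### 4.2. The term $K^2/(mL)$

**Proposition 12.** *$nL\gtrsim K^2/m$.*

*Proof.* Let $\theta_i=1+\alpha\sigma_i$, with independent uniform signs. Under the null prior, $\theta'=\theta$. Under the alternative, $\theta'$ is an independent copy of $\theta$. Each sum in (8) is then distributed as $2\alpha\,\mathrm{Bin}(k,1/4)$, while $\|\theta\|_1\le2k$. So the alternative is far.

The law of $(Y,N)$ under the alternative is the product of its marginals under the null. By Lemma 10 and Pinsker's inequality, $I(Y;N)\ge1/2$ under the null.

Apply Lemma 11 with $\nu_i\pm\gamma_i=\mathrm{Poi}_{\lambda(1\pm\alpha)}$. Since $\mathrm{KL}(\mathrm{Poi}_x\|\mathrm{Poi}_y)\le(x-y)^2/y$, inequality (3) gives $\eta_i\le4\alpha^2\lambda$. Also $(b_i-a_i)^2/a_i\le6\alpha^2$. Hence
$$\frac12\le I(Y;N)\lesssim\frac{nL\alpha^4\lambda}{k}\asymp\frac{nLm}{K^2}.\qquad\blacksquare$$

### 4.3. The term $R^2/L$

Define
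$$M=\tfrac12\big(\mathrm{Poi}_{\lambda(1+\alpha)}+\mathrm{Poi}_{\lambda(1-\alpha)}\big),\qquad\Delta=M-\mathrm{Poi}_\lambda.$$
The signed measure $\Delta$ has total mass zero. The following estimates are proved in Appendix A.

**Lemma 13.** *Suppose $\alpha,\lambda\in(0,1/4]$.*

1. *If $x\le y\le1/2$, then $\mathrm{Poi}_x\le2\,\mathrm{Poi}_y$. Moreover, $\frac12\mathrm{Poi}_\lambda\le M\le2\,\mathrm{Poi}_{2\lambda}$ and $|\Delta|\le M$.*
2. *If $2\lambda\le\mu\le1/2$, then $|\Delta|\le(\lambda/\mu)^2\,\mathrm{Poi}_\mu$.*
3. *If $\lambda\le\mu\le1/2$, then $\sum_t\Delta(t)^2/\mathrm{Poi}_\mu(t)\le350\,\alpha^4\lambda^4/\mu^2$.*

**Proposition 14.** *$nL\gtrsim R^2$.*

*Proof.* Let $c\in(0,1)$ be a small absolute constant, fixed in Step 3. If $m>cR/16$, then Proposition 12 gives $nL\gtrsim K^2/m=Rm\gtrsim R^2$. So assume $m\le cR/16$.

Let $J$ be the least integer with $k2^{-J}\le cR$. Since $cR<k$, we have $J\ge1$. Moreover,
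$$\frac{cR}{2}<\frac{k}{2^J}\le cR,\qquad2^J\lambda\le\frac12.\tag{11}$$
In particular, Lemma 13 applies.

*Step 1: the priors.* For $0\le j\le J$, put
$$\beta_j=2^{-j}\vee2^{-(J-j)/2},\qquad\rho_j=\rho\,2^{-j}\beta_j.$$
Thus $\beta_0=\beta_J=1$ and $\sum_j\beta_j\le5.5$. Let $\pi_0=\rho$ and $\pi_j=\rho_j+2\rho_{j-1}$ for $1\le j\le J$. Choose $\rho$ so that $\sum_j\pi_j=1$. Then $1/6\le\rho\le1$.

Draw the $\theta_i$ independently, with $\Pr[\theta_i=2^j]=\pi_j$. Under the null prior, $\theta'=\theta$. Under the alternative, $\theta_i'=1\pm\alpha$ with an independent uniform sign whenever $\theta_i=1$, and $\theta'_i=\theta_i$ otherwise.

We check that the alternative is far. We have $\mathbb E\theta_i\le5\rho\sum_j\beta_j\le28\rho$. By (11),
$$\operatorname{Var}\|\theta\|_1\le28\rho k2^J\lesssim k^2/m.$$
So $\|\theta\|_1\le30\rho k$ with probability at least $0.99$. Each sum in (8) is distributed as $\alpha\,\mathrm{Bin}(k,\rho/2)$, and is at least $\alpha\rho k/4=30\varepsilon\rho k$ with probability at least $0.99$.

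*Step 2: an intermediate law.* Put $\nu_0=M$, and $\nu_j=\mathrm{Poi}_{2^j\lambda}$ for $j\ge1$. The pairs $(\theta_i,N_i)$ are i.i.d. Their laws under the alternative and the null are, respectively,
$$P_1=\sum_{j=0}^J\pi_j\,\delta_{2^j}\otimes\nu_j,\qquad P_0=P_1-\rho\,\delta_1\otimes\Delta.$$
Part 1 of Lemma 13 gives $\nu_{j-1}\le2\nu_j$. By the definition of $\pi_j$, there is then a nonnegative measure $Q$ with
$$P_1=Q+\sum_{j=0}^{J-1}\rho_j\big[\delta_{2^j}\otimes\nu_j+\delta_{2^{j+1}}\otimes\nu_j\big].\tag{12}$$

Let $\gamma_j=(\rho/\rho_j)\Delta=2^j\Delta/\beta_j$. Since $\beta_j\ge2^{-j}$, parts 1 and 2 of Lemma 13 give $|\gamma_j|\le4^j|\Delta|\le\nu_j$. Hence $\nu_j\pm\gamma_j$ are probability distributions, and so is
$$P_*=Q+\sum_{j=0}^{J-1}\rho_j\big[\delta_{2^j}\otimes(\nu_j-\gamma_j)+\delta_{2^{j+1}}\otimes(\nu_j+\gamma_j)\big].\tag{13}$$
Because $\rho_j\gamma_j=\rho\Delta$ for every $j$, the difference between (13) and (12) telescopes:
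$$P_*=P_1+\rho(\delta_{2^J}-\delta_1)\otimes\Delta=P_0+\rho\,\delta_{2^J}\otimes\Delta.\tag{14}$$

For $z\in\{0,1,*\}$, let $\mathcal L_z$ be the law of $(Y,N)$ when the pairs $(\theta_i,N_i)$ are i.i.d. from $P_z$ and $Y$ is then generated under $p_\theta$. Lemma 10 gives $\mathrm{TV}(\mathcal L_0,\mathcal L_1)\ge1/2$.

*Step 3: $\mathcal L_*$ is close to $\mathcal L_0$.* Use data processing, (14), the bound $\pi_J\ge\rho2^{-J}$, and part 3 of Lemma 13:
$$\mathrm{KL}(\mathcal L_*\|\mathcal L_0)\le k\,\chi^2(P_*\|P_0)=\frac{k\rho^2}{\pi_J}\sum_t\frac{\Delta(t)^2}{\nu_J(t)}\le350\,\alpha^4\lambda^2\frac{k}{2^J}.$$
By (7) and (11), this is $O(c)$. Fix $c$ so that $\mathrm{TV}(\mathcal L_*,\mathcal L_0)\le1/4$. Then $\mathrm{TV}(\mathcal L_*,\mathcal L_1)\ge1/4$, and so
$$\mathrm{KL}(\mathcal L_*\|\mathcal L_1)\ge1/8.\tag{15}$$

*Step 4: comparing $\mathcal L_*$ with $\mathcal L_1$.* Read (12) and (13) as mixtures, and give each coordinate an independent label. With probability $2\rho_j$ the label is $j$, for $0\le j<J$. With the remaining probability, $(\theta_i,N_i)$ is drawn from the normalization of $Q$, and the label is that pair itself. The labels have the same law under $P_1$ and $P_*$. Condition on all of them.

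At a coordinate with label $j$, the weight $\theta_i$ is uniform on $\{2^j,2^{j+1}\}$. Under $P_1$, the count $N_i$ has law $\nu_j$, independently of $\theta_i$. Under $P_*$, it has law $\nu_j-\gamma_j$ or $\nu_j+\gamma_j$, according to $\theta_i$. All other coordinates are constant. Thus the conditional law of $(Y,N)$ under $P_1$ is the product of its conditional marginals under $P_*$. By convexity of KL,
$$\mathrm{KL}(\mathcal L_*\|\mathcal L_1)\le I_*(Y;N\mid\text{labels}).$$

Lemma 11 applies for every value of the labels. For a constant coordinate, take $a_i=b_i$, a point mass for the count, and no perturbation. For a coordinate with label $j$, we have $(b_i-a_i)^2/a_i=2^j$, and parts 1 and 3 of Lemma 13 give
$$\eta_i=\frac{4^j}{\beta_j^2}\sum_t\frac{\Delta(t)^2}{\nu_j(t)}\le\frac{700\,\alpha^4\lambda^2}{\beta_j^2}\le700\,\alpha^4\lambda^2\,2^{J-j}.$$
Hence $\kappa\le700\,\alpha^4\lambda^22^J$. By (15), (7) and (11),
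$$\frac18\le\frac{32\,nL}{k}\cdot700\,\alpha^4\lambda^22^J\lesssim\frac{nL}{cR^2}.\qquad\blacksquare$$

### 4.4. Putting the bounds together

*Proof of the lower bound in Theorem 1.* Lemma 4 gives the first two of the six terms. A centralized tester can simulate any protocol, so Lemma 5 gives the third and fourth. Propositions 12 and 14 give the last two. $\blacksquare$

All of these bounds except the second term hold for sequentially interactive protocols with $s=\infty$. Such protocols therefore need $\Omega(\Phi_\infty)$ users.

*Proof of Corollary 2.* For $s=\infty$ we have $k_*=L\vee R$. If $R\le L$, then (1) equals $K/\sqrt L\vee K/\sqrt m\vee R$. If $R>L$, then it equals
$$\frac{K^2}{mL}\vee\frac{KR}{L\sqrt m}\vee\frac{R^2}{L},$$
and the middle term is the geometric mean of the other two. In both cases, (1) is at most $\Phi_\infty$. $\blacksquare$

*Proof of Corollary 3.* Since $L\vee R\le k$, we have $\Phi_0=\Phi_\infty\vee K\sqrt k/L$. For $L=2$, this is of order $K\sqrt k\vee R^2$. For any $L$, the condition $m\le k^{5/8}/\varepsilon^{3/2}$ is equivalent to $R^2\ge K\sqrt k$, and then $\Phi_0=\Phi_\infty$. $\blacksquare$

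## Appendix A. Deferred Proofs

### A.1. Proof of Lemma 13

For $x\le y$, we have $\mathrm{Poi}_x\le e^{y-x}\mathrm{Poi}_y$. This gives the first claim of part 1 and the upper bound on $M$. By convexity,
$$\frac{M(t)}{\mathrm{Poi}_\lambda(t)}\ge e^{-\alpha\lambda}\,\frac{(1+\alpha)^t+(1-\alpha)^t}{2}\ge\frac12.$$
Hence $-M\le M-\mathrm{Poi}_\lambda\le M$, which completes part 1.

We next show that
$$|\Delta(t)|\le2\alpha^2\,\frac{(2\lambda)^{t\vee2}}{t!}.\tag{16}$$
Let $f_t(x)=e^{-x}x^t/t!$, with $f_t=0$ for $t<0$. Then $f_t''=f_{t-2}-2f_{t-1}+f_t$, and Taylor's theorem gives
$$|\Delta(t)|\le\tfrac12\alpha^2\lambda^2\sup_{0\le x\le5\lambda/4}|f_t''(x)|.$$
For $t\le1$, use $|f_t''|\le2$. For $t\ge2$ and $x\le1$, we have $|f_t''(x)|\le2x^{t-2}/(t-2)!$. Thus
$$|\Delta(t)|\le\alpha^2\frac{(2\lambda)^t}{t!}\cdot\frac{t(t-1)}{4}\Big(\frac58\Big)^{t-2},$$
and $t(t-1)(5/8)^{t-2}\le5$. This proves (16).

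For $\mu\le1/2$, we have $\mathrm{Poi}_\mu(t)\ge\mu^{t\vee2}/(2\,t!)$. If $\mu\ge2\lambda$, then (16) gives
$$\frac{|\Delta(t)|}{\mathrm{Poi}_\mu(t)}\le4\alpha^2\Big(\frac{2\lambda}{\mu}\Big)^2\le\Big(\frac\lambda\mu\Big)^2,$$
which is part 2. If $\mu\ge\lambda$, then $4\lambda^2/\mu\le1$, and
$$\sum_t\frac{\Delta(t)^2}{\mathrm{Poi}_\mu(t)}\le8\alpha^4\sum_t\frac{(4\lambda^2/\mu)^{t\vee2}}{t!}\le128e\,\frac{\alpha^4\lambda^4}{\mu^2},$$
which is part 3. $\blacksquare$

### A.2. Proof of Lemma 5

The centralized problem is symmetric, so assume $m\le n$. We must show that $nm^2\gtrsim K^2$. By Paninski (2008), $m\gtrsim\sqrt k/\varepsilon^2$. This suffices if $k$ is bounded or $n>k/16$. So assume that $k$, and hence $m$ and $n$, are large, and that $z:=k/(8n)\ge2$. Take $\alpha,\lambda$ as in (7). Then $z\lambda\le1/2$.

Independently for each $i$, let $\theta_i=z$ with probability $1/z$, and $\theta_i=1$ otherwise. Under the null prior, $\theta'=\theta$. Under the alternative, $\theta'$ is obtained by replacing each weight $1$ by $1\pm\alpha$, with independent uniform signs. The total $\|\theta\|_1$ has mean at most $2k$ and variance at most $k^2/(8n)$. With probability at least $0.95$, it is at most $3k$ and both sums in (8) are at least $\alpha k/5$. So the alternative is far.

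Let $\lambda'=4n/k=1/(2z)$. Give the tester independent counts $N_i'\sim\mathrm{Poi}_{\lambda'\theta_i}$ and $N_i\sim\mathrm{Poi}_{\lambda\theta_i'}$. Applying the argument of Lemma 10 to both samples shows that the two laws of $(N',N)$ are at distance at least $1/2$.

The two laws of a single pair $(N_i',N_i)$ differ by $(1-1/z)\,\mathrm{Poi}_{\lambda'}\otimes\Delta$. The null law is at least $z^{-1}\mathrm{Poi}_{1/2}\otimes\mathrm{Poi}_{z\lambda}$. By parts 1 and 3 of Lemma 13, their $\chi^2$-divergence is at most $700\,\alpha^4\lambda^2/z$. Summing over coordinates and applying Pinsker's inequality gives
$$1\lesssim\frac{k\alpha^4\lambda^2}{z}\asymp\frac{nm^2}{K^2}.\qquad\blacksquare$$

### A.3. Proof of Lemma 6

Call a tuple $f=(f_1,\dots,f_{30})$ of vectors in $\{\pm1\}^b$ *bad* for $y\in\mathbb R^b$ if $|\langle f_t,y\rangle|<\|y\|/2$ for every $t$. For a uniform sign vector, $\mathbb E\langle f_t,y\rangle^2=\|y\|^2$ and $\mathbb E\langle f_t,y\rangle^4\le3\|y\|^4$. By the Paley–Zygmund inequality, a uniform tuple is bad with probability at most $(13/16)^{30}<0.005$.

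For each $y$, the bad set is an intersection of $60$ halfspaces in $\mathbb R^{30b}$. These sets therefore form a class of VC dimension $O(b)$. For a class of VC dimension $d$, any number of i.i.d. samples exceeding a large constant times $d$ estimates all its probabilities to within $0.005$, with positive probability (Vapnik and Chervonenkis, 1971). So if $2^s\ge C_1b$, there is a list of $2^s$ tuples of which, for every $y$, at most $1\%$ are bad.

Split $[k]$ into $\lceil k/b\rceil$ blocks of size $b$, padding the last one. If $f$ is the tuple with index $U$, let $\Psi_U$ send element $e$ of block $i$ to $(i,f_1(e),\dots,f_{30}(e))$.

Let $y_i$ be the restriction of $p-q$ to block $i$. Different blocks have disjoint images, and the image of $y_i$ has $\ell_1$ norm at least $\max_t|\langle f_t,y_i\rangle|$. If $f$ is not bad for $y_i$, this is at least $\|y_i\|_1/(2\sqrt b)$. By Markov's inequality, for at least $98\%$ of the seeds, the blocks for which $f$ is bad carry at most half of $\|p-q\|_1$. For those seeds,
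$$\|\Psi_Up-\Psi_Uq\|_1\ge\frac{\|p-q\|_1}{4\sqrt b}.\qquad\blacksquare$$
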